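# LARGE DEVIATIONS OF THE LOSS IN THE COMPOUND DECISION PROBLEM FOR TWO KNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Suppose that $n$ decisions between two known distributions are made at once. Hannan and Robbins [1], generalizing an example of Robbins [2], constructed rules whose average loss is unlikely to lie more than $\epsilon$ above the risk of the best "simple" rule for the true proportion of ones. They also showed that "invariant" rules which use this proportion have asymptotically no smaller risk. We ask how small the probability of such an excess can be, and whether ignorance of the proportion is still free on the exponential scale.

Suppose first that the distributions are equivalent and that their likelihood ratio has a continuous positive density on $(0,\infty)$, as in the normal shift problem. For small $\epsilon$, and proportions bounded away from 0 and 1, we find the best exponent for invariant rules that know both the proportion and $\epsilon$. A single rule that knows neither attains it (Theorems 1 and 2). This leads, for small $\epsilon$, to the best exponent valid uniformly over all parameter vectors (Theorem 3). The rules of [1] attain the first exponent near a given proportion only if the two errors cost the same and the estimator satisfies a certain identity. None of them does so near every proportion (Theorem 4).

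For any two distinct distributions we find the exact exponential price of ignorance, relative to simple rules, for each exponential moment of the loss (Theorem 5). If the likelihood ratio has an atom in $(0,\infty)$, this price is always positive. Every sequence of rules then loses a fixed fraction of the exponent at some proportions and some arbitrarily small $\epsilon$ (Theorem 6).

Work following [1] has mostly concerned risk: its rate of convergence [3], and the gap between simple and invariant envelopes [4], [5], [6]. Weinstein [7] characterizes the best invariant rule for general invariant losses. Exponential bounds for the loss itself, without optimal exponents, appear in [8]. The closest work is that of Weissman [9]. For finite alphabets and independent, identically distributed parameters, he characterizes the attainable families of excess-distortion exponents by a variational formula. Comparing exponents with those of an informed statistician is an idea of Feder and Merhav [10], and exponential moments are treated from a related viewpoint by Merhav [11]. Here the parameters are arbitrary constants, and exact adaptation is obtained for continuous distributions.

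**2. Statement and reduction of the problem.** We use the canonical form of [1, Sec. 2]. For distinct distributions $P_0,P_1$, the statistic $z=dP_1/d(P_0+P_1)$ is sufficient. Let $\nu$ be the image of $P_0+P_1$ under $z$, and put $d\nu_1=z\,d\nu$ and $d\nu_0=(1-z)\,d\nu$. The observations $z_1,\dots,z_n$ are independent, and $z_i$ has law $\nu_{\theta_i}$. The vector $\boldsymbol\theta\in\{0,1\}^n$ is unknown, and $\bar\theta$ is its proportion of ones.

A decision function assigns to $\mathbf z$ a probability distribution for $\mathbf d\in\{0,1\}^n$. The loss incurred is
$$W=W(\mathbf d,\boldsymbol\theta)=\frac1n\sum\ell(\theta_i,d_i),$$
where $\ell(1,0)=a>0$, $\ell(0,1)=b>0$, and correct decisions cost nothing. Put $L=\max(a,b)$. A decision function is *invariant* if permuting the observations permutes the decisions accordingly. It is *simple* if the $d_i$ are conditionally independent and equal 1 with probabilities $t(z_i)$.

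For simple $t$ let $\alpha(t)=\int t\,d\nu_0$ and $\beta(t)=\int(1-t)\,d\nu_1$. Its risk at $\bar\theta=p$ is $B(t,p)=ap\beta(t)+b(1-p)\alpha(t)$. The minimum of this over $t$ is
$$\phi(p)=\int m_p\,d\nu,\qquad m_p(z)=\min[apz,\ b(1-p)(1-z)].$$
It is attained by the indicator $t_p$ of $z>C(p)=b(1-p)/[ap+b(1-p)]$.

With $Z_1(t)=1+(e^{\lambda a}-1)\beta(t)$ and $Z_0(t)=1+(e^{\lambda b}-1)\alpha(t)$, a simple rule has $E_{\boldsymbol\theta}e^{\lambda nW}=e^{n\Lambda(t,\bar\theta,\lambda)}$, where
$$\Lambda(t,p,\lambda)=p\log Z_1(t)+(1-p)\log Z_0(t).$$
Define
$$\psi(p,\lambda)=\min_t\Lambda(t,p,\lambda),\qquad I(p,\epsilon)=\sup_{\lambda\ge0}\,[\lambda(\phi(p)+\epsilon)-\psi(p,\lambda)].\tag{2.1}$$
Jensen's inequality gives $\psi(p,\lambda)\ge\lambda\phi(p)$. By Markov's inequality, a statistician who knows $\bar\theta$ and $\epsilon$ can give the event $W>\phi(\bar\theta)+\epsilon$ any exponent below $I(\bar\theta,\epsilon)$.

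Call a sequence of decision functions *$\kappa$-efficient at* $p_0\in(0,1)$ if there is an $\eta>0$ such that
$$\limsup\frac1n\log P_{\boldsymbol\theta}\{W>\phi(\bar\theta)+\epsilon\}\le-\kappa I(p,\epsilon)\tag{2.2}$$
whenever $\bar\theta\to p$, $|p-p_0|\le\eta$ and $0<\epsilon\le\eta$. For $\kappa=1$ we say *efficient*. Theorems 1 to 4 use the condition

(D) $\nu$ is absolutely continuous, with a density $\omega$ that is continuous and positive on $(0,1)$.

In Robbins' example of $N(-1,1)$ against $N(1,1)$, condition (D) holds and $\omega$ is bounded and analytic.

For positive weights $u=(u_0,u_1)$ put
$$f_u(z,d)=u_1ze^{\lambda\ell(1,d)}+u_0(1-z)e^{\lambda\ell(0,d)},\qquad \Gamma_u(p)=p\log\frac{u_1}{p}+(1-p)\log\frac{u_0}{1-p}.$$
The usual bounds on binomial coefficients read
$$\frac{e^{n\Gamma_u(k/n)}}{n+1}\le\binom nk u_1^ku_0^{n-k}\le e^{n\Gamma_u(k/n)}.\tag{2.3}$$
For any decision function,
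$$\mathcal B(u):=\sum_{\boldsymbol\theta}\Big(\prod u_{\theta_i}\Big)E_{\boldsymbol\theta}e^{\lambda nW}=\int E\Big[\prod f_u(z_i,d_i)\,\Big|\,\mathbf z\Big]d\nu^n.\tag{2.4}$$
If it is invariant, then (2.3) yields
$$E_{\boldsymbol\theta}e^{\lambda nW}\le(n+1)e^{-n\Gamma_u(\bar\theta)}\mathcal B(u).\tag{2.5}$$

Unnumbered constants $c,K>0$ may change from line to line. In Sections 3 to 6 they depend only on $\nu,a,b$, and on $\delta$ and $h$ where these occur. We write $\|\cdot\|$ for the norm of $L^1(\nu)$, and $\mathrm{kl}$ for the Kullback–Leibler divergence of two Bernoulli laws. Probability densities satisfy $\int\sqrt{qq'}\,d\nu\le1-\|q-q'\|^2/8$.

**3. Simple decision functions and a tilted model.** For $0\le\pi\le1$ and $\lambda\ge0$ let
$$w_1=\frac{\pi\lambda a}{e^{\lambda a}-1},\qquad w_0=\frac{(1-\pi)\lambda b}{e^{\lambda b}-1},\qquad N=w_0+w_1+\lambda\phi(\pi),$$
with limiting values at $\lambda=0$. For $u=(w_0,w_1)/N$ write $f_u=f_{\pi,\lambda}$. Then
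$$Nf_{\pi,\lambda}(z,d)=w_1z+w_0(1-z)+\lambda[a\pi z(1-d)+b(1-\pi)(1-z)d].$$
This is least at $d=t_\pi(z)$, and the minimum defines a probability density
$$q_{\pi,\lambda}(z)=[w_1z+w_0(1-z)+\lambda m_\pi(z)]/N.\tag{3.1}$$
The other decision increases $f_{\pi,\lambda}$ by
$$\lambda[a\pi+b(1-\pi)]\,|z-C(\pi)|/N.\tag{3.2}$$
Consequently, under (D), if $\delta\le\pi\le1-\delta$ and $\lambda\le1$, then for every $\pi'\in[0,1]$
$$\int[f_{\pi,\lambda}(z,t_{\pi'}(z))-q_{\pi,\lambda}(z)]\,d\nu\le K\lambda(\pi-\pi')^2.\tag{3.3}$$
In the same range $c\le q_{\pi,\lambda}\le K$.

The density $q_{\pi,0}$ is the ordinary mixture. A positive $\lambda$ adds mass where the decision is hard, and we shall see that this is how the observations look when the loss is unusually large.

Give $(\theta,z)$ the joint law $u_\theta e^{\lambda\ell(\theta,t_\pi(z))}\nu_\theta(dz)$, whose second marginal has density $q_{\pi,\lambda}$. Let $p$ be its probability of $\theta=1$, and let $\tau$ be its mean of $\ell(\theta,t_\pi(z))$. Then $p=u_1Z_1(t_\pi)$ and $1-p=u_0Z_0(t_\pi)$, so we may define
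$$J(\pi,\lambda)=\lambda\tau+\Gamma_u(p)=\lambda\tau-\Lambda(t_\pi,p,\lambda).\tag{3.4}$$

Under (D), the map $(\pi,\lambda)\mapsto(p,\tau-\phi(p))$ is continuously differentiable near the segment $0<\pi<1$, $\lambda=0$, and it fixes that segment. Since $\tau=\partial_\lambda\Lambda(t_\pi,p,\lambda)$,
$$\tau=B(t_\pi,p)+\lambda\sigma^2(\pi)+o(\lambda),\qquad \sigma^2(\pi)=a^2\pi\beta(1-\beta)+b^2(1-\pi)\alpha(1-\alpha)>0,$$
where $\alpha,\beta$ are evaluated at $t_\pi$. Also $B(t_\pi,p)-\phi(p)=O((p-\pi)^2)=O(\lambda^2)$. The Jacobian on the segment is therefore $\sigma^2(\pi)$, and the inverse function theorem gives

LEMMA 1. *Assume* (D) *and let $0<\delta<1/2$. The map $(\pi,\lambda)\mapsto(p,\epsilon)$, where $\epsilon=\tau-\phi(p)$, is a diffeomorphism between neighborhoods of $[\delta,1-\delta]\times\{0\}$. It preserves the sign of the second coordinate. In particular, for $\delta\le p\le1-\delta$ and small $\epsilon>0$, the corresponding pair satisfies $0<\lambda\le K\epsilon$ and $|\pi-p|\le K\epsilon$.*

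**4. Invariant decision functions.** A rule that knows $\bar\theta$ can see that the observations are atypical and can move its threshold in response. The next lemma shows that this does not help. Indeed, any substantial departure from $t_\pi$ lowers the exponent.

LEMMA 2. *Assume* (D) *and let $0<\delta<1/2$. There are $c_1,\lambda_0>0$ such that the following holds for $\delta\le\pi\le1-\delta$ and $0<\lambda\le\lambda_0$. Let $k_n/n\to p$ and $\tau_n\to\tau$, with $p,\tau$ as in* (3.4). *For any sequence of decision functions, let $\bar P_n$ be the average of $P_{\boldsymbol\theta}\{W>\tau_n\}$ over the vectors with $k_n$ ones, and put*
$$S=\frac1n\sum_{i:\,d_i\ne t_\pi(z_i)}|z_i-C(\pi)|.$$
*Suppose that $s\ge0$, and that $S\ge s$ with probability tending to 1 when the $z_i$ are independent with density $q_{\pi,\lambda}$. Then*
$$\liminf\frac1n\log\bar P_n\ge-J(\pi,\lambda)+c_1\lambda\min(s,\lambda).$$

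PROOF. Write $f,q,C$ for $f_{\pi,\lambda},q_{\pi,\lambda},C(\pi)$, and let $Q$ have density $q$. Fix $\mathbf z\in(0,1)^n$ whose empirical distribution function is uniformly within $n^{-1/3}$ of that of $Q$. Such vectors have $Q^n$-probability tending to 1. Fix any $\mathbf d$. All terms $o(1)$ below are uniform in $\mathbf z$ and $\mathbf d$.

Put $r_i(1)=u_1z_i/q(z_i)$ and $r_i(0)=u_0(1-z_i)/q(z_i)$. Let $A$ be the set of $\boldsymbol\theta$ with $k_n$ ones and $W(\mathbf d,\boldsymbol\theta)>\tau_n$. It suffices to prove
$$\sum_{\boldsymbol\theta\in A}\prod r_i(\theta_i)\ge\exp\{n[-\lambda\tau+c_1\lambda\min(S,\lambda)-o(1)]\}.\tag{4.1}$$
For the mean of the left side, over $\mathbf z\sim Q^n$ and the resulting $\mathbf d$, is $\binom n{k_n}u_1^{k_n}u_0^{n-k_n}\bar P_n$, and (2.3) then applies.

For $\mathbf g\in(0,1)^n$, let $\theta_i$ be independent Bernoulli variables with means $g_i$ and laws $G_i$. Let $W(\mathbf d',\mathbf g)$ be the mean loss of a decision vector $\mathbf d'$. Let $\Psi(\mathbf g)$ be the mean of
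$$\frac1n\sum\log\frac{r_i(\theta_i)}{G_i(\theta_i)}.\tag{4.2}$$
Define $\mathbf g(\mathbf d')$ by $g_i(\mathbf d')=u_1z_ie^{\lambda\ell(1,d_i')}/f(z_i,d_i')$. Substitution shows that, for every $\mathbf d'$,
$$\Psi(\mathbf g)=\frac1n\sum\log\frac{f(z_i,d'_i)}{q(z_i)}-\lambda W(\mathbf d',\mathbf g)-\frac1n\sum\mathrm{kl}(g_i,g_i(\mathbf d')).\tag{4.3}$$
With $\tau'=\tau_n+2n^{-1/3}$, we shall construct $\mathbf g$ such that
$$\sum g_i=k_n,\qquad W(\mathbf d,\mathbf g)\ge\tau',\qquad\Psi(\mathbf g)\ge-\lambda\tau+c_1\lambda\min(S,\lambda)-o(1).\tag{4.4}$$

Let $d_i^0=t_\pi(z_i)$, let $D$ be the set where $d_i\ne d_i^0$, and let $x=|D|/n$. The coordinates of $\mathbf g(\mathbf d^0)$ have average $p+o(1)$, and $W(\mathbf d^0,\mathbf g(\mathbf d^0))=\tau+o(1)$. This is because both are averages of fixed functions of bounded variation.

For every $y>0$ we have $Q[C-y,C+y]\le Ky$, and hence $x\le Ky+S/y+o(1)$. Thus
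$$x^2\le KS+o(1).\tag{4.5}$$

Each $g_i(\mathbf d')$ is within $K\lambda$ of $\gamma_i=\pi z_i/q_{\pi,0}(z_i)$. Moreover $a\gamma_i-b(1-\gamma_i)$ is $z_i-C$ times a factor between $c$ and $K$. So there are constants $c_2,K_2$ such that, for $\mathbf g=\mathbf g(\mathbf d^0)$ or $\mathbf g(\mathbf d)$,
$$c_2S-K_2\lambda x\le W(\mathbf d,\mathbf g)-W(\mathbf d^0,\mathbf g)\le K_2(S+\lambda x).\tag{4.6}$$

We need a way of making small corrections. Choose an interval on each side of $C$, of $Q$-measure at least $c$ and at distance at least $c$ from $0$, $C$ and $1$. Let $R_0$ and $R_1$ be the sets of $i$ with $z_i$ in the left and right interval, respectively. Suppose $d_i'=j$ on at least half of $R_j$, for $j=0,1$. Add one constant to $g_i(\mathbf d')$ on this part of $R_0$, and another on this part of $R_1$. In this way $n^{-1}\sum g_i$ and $W(\mathbf d',\mathbf g)$ can be changed by any two amounts of size at most $\Delta$, provided $\Delta$ is below a fixed constant. No $g_i$ moves by more than $K\Delta$, and the last term of (4.3) is at most $K\Delta^2$ in size.

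*Case 1: $c_2S\ge2K_2\lambda x$.* Put $\xi=\min(c_2S/4,\,c_3\lambda)$, with $c_3$ small. Correct $\mathbf g(\mathbf d^0)$ so that $\sum g_i=k_n$ and $W(\mathbf d^0,\mathbf g)=\tau'-\xi$. Here $\Delta=\xi+o(1)$. At most $KSn$ indices of $D$ lie in $R_0\cup R_1$. Hence (4.6) gives, for small $\lambda_0$ and large $n$,
$$W(\mathbf d,\mathbf g)-W(\mathbf d^0,\mathbf g)\ge c_2S/2-K\Delta S\ge c_2S/4\ge\xi.$$
By (4.3) with $\mathbf d'=\mathbf d^0$,
$$\Psi(\mathbf g)\ge-\lambda\tau+\lambda\xi-K\xi^2-o(1)\ge-\lambda\tau+\lambda\xi/2-o(1).$$

*Case 2: $c_2S<2K_2\lambda x$.* By (4.5), $x\le K\lambda+o(1)$. So $\mathbf d$ agrees with $\mathbf d^0$ on at least half of each $R_j$. The vectors $\mathbf g(\mathbf d)$ and $\mathbf g(\mathbf d^0)$ differ only on $D$, and there by at most $K\lambda$. In view of (4.6), a correction of $\mathbf g(\mathbf d)$ with $\Delta=K\lambda x+o(1)$ achieves $\sum g_i=k_n$ and $W(\mathbf d,\mathbf g)=\tau'$. By (3.2), the first term of (4.3) with $\mathbf d'=\mathbf d$ is at least $c\lambda S$. Using (4.5) again,
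$$\Psi(\mathbf g)\ge-\lambda\tau+c\lambda S-K\lambda^2S-o(1)\ge-\lambda\tau+c\lambda S/2-o(1).$$

This establishes (4.4) in both cases. When a sum of independent Bernoulli variables has an integer mean, that integer is a mode [12]. Thus $\sum\theta_i=k_n$ with probability at least $1/(n+1)$. The terms of (4.2) are uniformly bounded for the $\mathbf g$ we have constructed. By Hoeffding's inequality, both (4.2) and the loss are within $n^{-1/3}$ of their means, except with probability $4e^{-cn^{1/3}}$. So, for large $n$, with probability at least $1/(2n+2)$ we have $\boldsymbol\theta\in A$ and
$$\prod r_i(\theta_i)\ge e^{n\Psi(\mathbf g)-n^{2/3}}\prod G_i(\theta_i).$$
Summing over these $\boldsymbol\theta$ gives (4.1). ∎

Apply Lemma 2, with $s=0$ and with $\delta/2$ for $\delta$, to the pair supplied by Lemma 1. No invariant rule has an exponent above $J(\pi,\lambda)$. Simple rules are invariant, so $I(p,\epsilon)\le J(\pi,\lambda)$. The reverse inequality follows from (2.1) and (3.4). This proves

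THEOREM 1. *Assume* (D) *and let $0<\delta<1/2$. There is an $\epsilon_0>0$ such that, if $\delta\le p\le1-\delta$, $0<\epsilon\le\epsilon_0$ and $\bar\theta\to p$, every sequence of invariant decision functions satisfies*
$$\liminf\frac1n\log P_{\boldsymbol\theta}\{W>\phi(\bar\theta)+\epsilon\}\ge-I(p,\epsilon).$$
*The decision functions may depend on $\bar\theta$ and $\epsilon$. For arbitrary decision functions, the bound holds for the average over permutations of $\boldsymbol\theta$. In this range $I(p,\epsilon)=J(\pi,\lambda)$, with $(\pi,\lambda)$ as in Lemma 1.*

In particular $I$ is continuous in this range, and $I(p,\epsilon)\le\lambda\epsilon$.

**5. Nonsimple decision functions.** Lemma 2 shows that an efficient rule must recover $\pi$ from a sample with density $q_{\pi,\lambda}$. This suggests fitting both parameters, although the mixture corresponding to $\boldsymbol\theta$ always has $\lambda=0$.

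Fix $0<\lambda_1\le1$. Let $(\hat\pi,\hat\lambda)$ maximize $\prod q_{\pi,\lambda}(z_i)$ over the points of $[0,1]\times[0,\lambda_1]$ whose coordinates are multiples of $1/n$. Ties are broken in a fixed order. Let $\hat{\mathbf t}$ be the invariant rule
$$d_i=t_{\hat\pi}(z_i),\qquad i=1,\dots,n.\tag{5.1}$$

THEOREM 2. *Assume* (D) *and take $\lambda_1=1$. For each $0<\delta<1/2$ there are $\epsilon_0,K>0$ such that $\hat{\mathbf t}$ satisfies*
$$P_{\boldsymbol\theta}\{W\ge\phi(\bar\theta)+\epsilon\}\le Kn^3e^{-nI(\bar\theta,\epsilon)}\tag{5.2}$$
*for all $n$, all $\boldsymbol\theta$ with $\delta\le\bar\theta\le1-\delta$, and all $0<\epsilon\le\epsilon_0$. Thus $\hat{\mathbf t}$ is efficient at every point of $(0,1)$.*

PROOF. If $0<\pi'<1$ and $\lambda'>0$, then $q_{\pi',\lambda'}$ has a corner, whereas $q_{p,0}$ is linear. In all other cases $q_{\pi',\lambda'}=q_{\pi',0}$. Since $\nu$ has full support,
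$$q_{\pi',\lambda'}=q_{p,0}\ \text{ implies }\ \pi'=p,\text{ and also }\lambda'=0\text{ if }0<p<1.\tag{5.3}$$

We claim that, for $\delta/2\le\pi\le1-\delta/2$, all small $\lambda$, and all $(\pi',\lambda')\in[0,1]^2$,
$$\|q_{\pi,\lambda}-q_{\pi',\lambda'}\|\ge c|\pi-\pi'|.\tag{5.4}$$
Otherwise there are sequences with $(\pi,\lambda)\to(\pi_0,0)$ along which the ratio of the norm to $|\pi-\pi'|$ tends to 0. By (5.3), $(\pi',\lambda')\to(\pi_0,0)$ as well. Near this point, $(\pi,\lambda)\mapsto q_{\pi,\lambda}$ is continuously differentiable into $L^1(\nu)$. Its partial derivatives at the point are $2z-1$, and $m_{\pi_0}$ plus a linear function. These are linearly independent, so the norm is eventually at least $c(|\pi-\pi'|+|\lambda-\lambda'|)$. This contradiction proves (5.4).

Let $(\pi,\lambda)$ correspond to $(\bar\theta,\epsilon)$ by Lemma 1, and write $f,q,u$ for the associated quantities. Markov's inequality, (2.5) and Theorem 1 bound the left side of (5.2) by
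$$(n+1)e^{-nI(\bar\theta,\epsilon)}\mathcal B(u).\tag{5.5}$$

We bound $\mathcal B(u)$ by inserting the square root of a likelihood ratio, a device familiar from [13]. Rounding $(\pi,\lambda)$ down to the grid changes $q$ by a factor $1+O(1/n)$, uniformly in $z$. Therefore, for large $n$, the event $(\hat\pi,\hat\lambda)=(\pi',\lambda')$ implies $\prod q'(z_i)\ge c\prod q(z_i)$, where $q'=q_{\pi',\lambda'}$. By (2.4),
$$\mathcal B(u)\le K\sum_{(\pi',\lambda')}\Big[\int f(z,t_{\pi'}(z))\sqrt{q'/q}\;d\nu\Big]^n.$$
The ratio $q'/q$ is bounded. By (3.3) and (5.4), each bracket is at most
$$\int\sqrt{qq'}\,d\nu+K\lambda(\pi-\pi')^2\le1-(c-K\lambda)(\pi-\pi')^2\le1$$
when $\epsilon_0$ is small. There are at most $(n+1)^2$ terms. Small $n$ are covered by enlarging $K$. ∎

The proof applies to any $\lambda_1\le1$ that is at least the $\lambda$ of Lemma 1.

We also need a bound valid at every $\bar\theta$. For a symmetric event, $P_{\boldsymbol\theta}$ is at most $n+1$ times the probability under the product of the densities $q_{\bar\theta,0}$. Since $(\bar\theta,0)$ is on the grid, the same device gives
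$$P_{\boldsymbol\theta}\{|\hat\pi-\bar\theta|>\eta\}\le(n+1)^3\exp\Big\{-\frac n8\inf_{|\pi'-\bar\theta|>\eta,\ \lambda'\le\lambda_1}\|q_{\pi',\lambda'}-q_{\bar\theta,0}\|^2\Big\}.\tag{5.6}$$
By (5.3) and compactness, the infimum is bounded away from 0 uniformly in $\bar\theta$. So $\hat\pi$ meets the hypotheses of [1, Theorems 3 and 4], and $\hat{\mathbf t}$ keeps the guarantees proved there.

THEOREM 3. *Assume* (D). *For every sufficiently small $\epsilon>0$,*
$$\lim\frac1n\log\inf\max_{\boldsymbol\theta}P_{\boldsymbol\theta}\{W>\phi(\bar\theta)+\epsilon\}=-I^*(\epsilon),\qquad I^*(\epsilon)=\min_{0\le p\le1}I(p,\epsilon),$$
*where the infimum is over all decision functions. The exponent is attained by $\hat{\mathbf t}$ with a suitable $\lambda_1$ depending on $\epsilon$.*

PROOF. Since $I\le\lambda\epsilon$, there is a $K_0$ with $I(1/2,\epsilon)\le K_0\epsilon^2$ for small $\epsilon$. Choose $\delta<1/2$ with $16L^2\delta K_0\le1$. Call $p$ *extreme* if $\min(p,1-p)<\delta$.

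Let $p$ be extreme, let $\epsilon\le L\delta$, and let $t$ be simple with $B(t,p)\le\phi(p)+\epsilon/2$. The average variance of its losses is at most $LB(t,p)\le3L^2\delta/2$. Bernstein's bound on the moment generating function gives
$$\sup_{\lambda\ge0}[\lambda(\phi(p)+\epsilon)-\Lambda(t,p,\lambda)]\ge\frac{\epsilon^2}{16L^2\delta}\ge K_0\epsilon^2.\tag{5.7}$$
Taking $t=t_p$ shows that $I^*(\epsilon)$ is attained in $[\delta,1-\delta]$. Theorem 1 now shows that no larger exponent is possible.

Use $\hat{\mathbf t}$ with $\lambda_1=K\epsilon$, where $K$ comes from Lemma 1. Then (5.2) covers all $\bar\theta$ that are not extreme. Let $\bar\theta$ be extreme. We have
$$\|q_{\pi',\lambda'}-q_{\bar\theta,0}\|\ge c|\pi'-\bar\theta|-K\epsilon.$$
By (5.6), there is thus an $M$, independent of $\epsilon$, such that $|\hat\pi-\bar\theta|>M\epsilon$ has probability at most $(n+1)^3e^{-nK_0\epsilon^2}$.

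Under (D), $\phi'$ is uniformly continuous on $[0,1]$, and
$$B(t_{\pi'},p)-\phi(p)\le|\pi'-p|\,|\phi'(\pi')-\phi'(p)|.$$
For small $\epsilon$, (5.7) therefore applies to every $t_{\pi'}$ with $|\pi'-\bar\theta|\le M\epsilon$. A union bound over the at most $n+1$ such grid values completes the proof. ∎

Summing over $n$ gives the optimal form of [1, Theorem 3] under (D) for small $\epsilon$. The probability that $W>\phi(\bar\theta)+\epsilon$ for *some* $n\ge m$ can be made $\exp\{-m[I^*(\epsilon)+o(1)]\}$, uniformly over infinite parameter sequences. No larger exponent is possible.

**6. Estimation of the proportion.** Let $h$ be bounded, with $\int h\,d\nu_\theta=\theta$ for $\theta=0,1$. Let $p_n$ be the mean of the $h(z_i)$, truncated to $[0,1]$. The rule $\mathbf t^*$ of [1] takes $d_i=t_{p_n}(z_i)$. The conclusions of [1] hold for every such $h$, but efficiency distinguishes among them.

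THEOREM 4. *Assume* (D). *The rule $\mathbf t^*$ is efficient at $p_0$ if and only if $a=b$ and*
$$\int h\,m_\pi\,d\nu=\pi\phi(\pi)\tag{6.1}$$
*for all $\pi$ in a neighborhood of $p_0$. No $h$ satisfies* (6.1) *throughout $(0,1)$. If $a=b$, then for each closed interval in $(0,1)$ some $h$ satisfies it on that interval.*

PROOF. Suppose $\mathbf t^*$ is efficient at $p_0$, and let $(\pi,\lambda)$ be close to $(p_0,0)$ with $\lambda>0$. If $\int hq_{\pi,\lambda}\,d\nu\ne\pi$, then under $q_{\pi,\lambda}$ the estimator $p_n$ converges to a value other than $\pi$. Lemma 2 then applies with some $s>0$, which contradicts efficiency.

Hence $\int hq_{\pi,\lambda}\,d\nu=\pi$. By (3.1), this means
$$\int hm_\pi\,d\nu-\pi\phi(\pi)=\pi(1-\pi)\Big[\frac b{e^{\lambda b}-1}-\frac a{e^{\lambda a}-1}\Big].$$
The bracket is $(a-b)/2+\lambda(b^2-a^2)/12+O(\lambda^3)$, while the left side is free of $\lambda$. So $a=b$, and (6.1) holds.

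Conversely, these conditions give $\int hq_{\pi,\lambda}\,d\nu=\pi$ near $(p_0,0)$. By (5.5), it suffices to show that $\mathcal B(u)\le Kn$. For $0\le j\le n$, consider the event $j\le n(p_n-\pi)<j+1$, and put $\pi'=\min(1,\pi+(j+1)/n)$. On this event $\sum(h(z_i)-\pi)\ge j$ and $f(z_i,d_i)\le f(z_i,t_{\pi'}(z_i))$. For $0\le\gamma\le1$, its contribution to (2.4) is, by (3.3), at most
$$e^{-\gamma j}\Big[\int f(z,t_{\pi'}(z))e^{\gamma(h-\pi)}d\nu\Big]^n\le\exp\{-\gamma j+Kn\gamma^2+K\lambda(j+1)^2/n\}.$$
With $K\ge1$ and $\gamma=j/(2Kn)$, this is bounded when $\lambda$ is small. The events with $p_n<\pi$ are handled in the same way.

If (6.1) held throughout $(0,1)$, we could divide by $\pi$ and let $\pi\to0$. The left side would tend to $a\int h\,d\nu_1=a$, and the right side to 0.

Finally let $a=b$, so that $C(\pi)=1-\pi$ and $\phi''(\pi)=-a\omega(1-\pi)$. On the band of $z$ for which $1-z$ lies in the given interval, set
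$$h(z)=1-z-\frac{2\phi'(1-z)}{a\,\omega(z)}.$$
The two sides of (6.1) then have equal second derivatives, so they differ by an affine function of $\pi$. The values of $h$ to the left and right of the band contribute
$$a\pi\int_{\rm left}h\,d\nu_1+a(1-\pi)\int_{\rm right}h\,d\nu_0.$$
With bounded $h$, the integrals against $\nu_0$ and $\nu_1$ over each side can be prescribed freely. The two displayed integrals remove the affine function, and the other two make $h$ unbiased. ∎

The minimum variance kernels $h_p$ of [1, Sec. 4] are bounded and analytic on $(0,1)$. If $\omega$ is also analytic, then (6.1) on an interval would extend to all of $(0,1)$. In Robbins' example, therefore, the rules built from these kernels are efficient at no point.

**7. Exponential moments.** We now drop (D). Fix $\lambda>0$, and measure the price of not knowing $\bar\theta$ by
$$V_n(\lambda)=\inf\max_{\boldsymbol\theta}e^{-n\psi(\bar\theta,\lambda)}E_{\boldsymbol\theta}e^{\lambda nW},$$
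the infimum being over all decision functions. The vector $\boldsymbol\theta=\mathbf 0$ shows that $V_n\ge1$.

Let $U$ be the set of weights
$$u=\big((1-p)/Z_0(t),\ p/Z_1(t)\big),\qquad0<p<1,\quad t\text{ simple}.$$
The ratio $f_u(z,1)/f_u(z,0)$ decreases in $z$ from $e^{\lambda b}$ to $e^{-\lambda a}$. Let $C_u$ be the point where it equals 1.

To split atoms, attach to each $z$ an independent uniform variable $v$. Order the pairs $y=(z,v)$ lexicographically, and let $\mu$ be the product of $\nu$ and Lebesgue measure on $[0,1]$. A *cut* $y_0=(z_0,v_0)$ makes the decision $d(y)=1$ exactly when $y>y_0$. Call a triple $(u,u',y_0)$ *separating* if $C_{u'}\le z_0\le C_u$. Define
$$\rho(\lambda)=\sup\ \min_{0\le\gamma\le1}\log\int f_u(z,d(y))^\gamma f_{u'}(z,d(y))^{1-\gamma}\,d\mu,\tag{7.1}$$
where the supremum is over separating triples with $u,u'\in U$.

THEOREM 5. *For any two distinct distributions and any $\lambda>0$,*
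$$\lim\frac1n\log V_n(\lambda)=\rho(\lambda).$$
*If $\nu$ has a bounded density on $(0,1)$, then $\rho(\lambda)=0$ for all sufficiently small $\lambda$. If the distributions are not mutually singular, then $\rho(\lambda)>0$ for all sufficiently large $\lambda$.*

PROOF. Write $F_u(\mathbf d)=\prod f_u(z_i,d_i)$. In proving the limit, we let constants depend on $\lambda$.

*Lower bound.* Suppose a decision function has $E_{\boldsymbol\theta}e^{\lambda nW}\le Ve^{n\psi(\bar\theta,\lambda)}$ for all $\boldsymbol\theta$. If $u\in U$ comes from $(p,t)$, then $\psi\le\Lambda(t,\cdot,\lambda)$ and the binomial theorem give $\mathcal B(u)\le V$.

Take a separating triple, and let $\mathbf d^0$ be the decisions of its cut. Among vectors with $j$ ones, $F_u$ and $F_{u'}$ are both least when the ones are placed at the $j$ largest observations. Adding ones to $\mathbf d^0$ cannot decrease $F_u$, and removing ones cannot decrease $F_{u'}$. Thus every $\mathbf d$ satisfies
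$$F_u(\mathbf d)+F_{u'}(\mathbf d)\ge\min[F_u(\mathbf d^0),F_{u'}(\mathbf d^0)].$$
So $2V$ is at least the $\mu^n$-integral of this minimum.

We estimate that integral by Chernoff's argument [14]. Let $\gamma$ be minimizing in (7.1), let $\chi$ be the corresponding integral, and let $Q$ be the law proportional to its integrand. Put $X=\log[F_u(\mathbf d^0)/F_{u'}(\mathbf d^0)]$. The integral of the minimum equals
$$\chi^nE_{Q^n}\exp\min[(1-\gamma)X,\,-\gamma X].$$
The summands of $X$ are bounded. Their mean is zero if $0<\gamma<1$, nonnegative if $\gamma=0$, and nonpositive if $\gamma=1$. By the law of large numbers the expectation is $e^{-o(n)}$. Hence $\liminf n^{-1}\log V_n\ge\rho$.

*Upper bound.* For $1\le k\le n-1$, let $u^{(k)}$ come from $p=k/n$ and a minimizer $t$ in (2.1). Then $\Gamma_{u^{(k)}}(k/n)=-\psi(k/n,\lambda)$. For $u^{(1)}$ we have $Z_0(t)^{n-1}\le e^{n\psi(1/n,\lambda)}\le e^{\lambda a}$, so $n\Gamma_{u^{(1)}}(0)\ge-K$. Likewise $n\Gamma_{u^{(n-1)}}(1)\ge-K$.

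Let $U_n$ be the set of these weights, and put $M(\mathbf d)=\max_{u\in U_n}F_u(\mathbf d)$. By (2.5), it suffices to find an invariant rule with
$$\int M(\mathbf d)\,d\mu^n\le Kn^3e^{n\rho}.\tag{7.2}$$

List the observations $y_i$ and the points $(C_u,0)$, $u\in U_n$, in increasing order as $y^1<y^2<\cdots$. Let $z^l$ be the first coordinate of $y^l$. Let $\mathbf d^l$ be the decisions of the cut $y^l$, and let $u^l$ attain $M(\mathbf d^l)$, with ties broken in a fixed order. Take the least $l$ with $C_{u^l}\le z^l$, which exists because the last point qualifies. Our rule is $\mathbf d=\mathbf d^l$.

If $C_{u^l}=z^l$, put $u=u'=u^l$. Otherwise $(C_{u^l},0)$ precedes $y^l$, so $l>1$ and $C_{u^{l-1}}>z^{l-1}$. Since $(C_{u^{l-1}},0)$ is on the list, $C_{u^{l-1}}\ge z^l$. In this case put $u=u^{l-1}$ and $u'=u^l$.

In both cases $(u,u',y^l)$ is separating. Consecutive decision vectors differ almost surely in at most one place, so
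$$M(\mathbf d^l)\le e^{2\lambda L}\min[F_u(\mathbf d^l),F_{u'}(\mathbf d^l)].$$

Sum this bound over the at most $n^2$ pairs $(u,u')$ and the at most $2n$ candidates for the cut, retaining only separating triples. Bound the minimum by $F_u^\gamma F_{u'}^{1-\gamma}$. A fixed cut contributes at most $e^{n\rho}$. If the cut is the observation $y_i$, hold it fixed and integrate over the other observations. This contributes at most $2e^{\lambda L}e^{(n-1)\rho}$. Thus (7.2) holds.

*Small $\lambda$.* If $u$ comes from $(p,t)$, then $\int\min_df_u\,d\nu\le u_0Z_0(t)+u_1Z_1(t)=1$. Scaling the weights up can only increase (7.1). We may therefore replace $f_u,f_{u'}$ by $f_{\pi,\lambda},f_{\pi',\lambda}$, with the cut between $C(\pi)$ and $C(\pi')$.

Write $f,f'$ for these functions evaluated at the cut. By (3.2) and the bounded density, each has integral at most $1+K\lambda(\pi-\pi')^2$, with $K$ independent of $\lambda\le1$. The functions $z$ and $1-z$ are linearly independent in $L^1(\nu)$. So, in terms of the rescaled weights,
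$$\|f-f'\|\ge(c-K\lambda)|u-u'|\ge c'|\pi-\pi'|$$
for small $\lambda$. Consequently
$$\int\sqrt{ff'}=\tfrac12\int(f+f')-\tfrac12\int(\sqrt f-\sqrt{f'})^2\le1+(K\lambda-c)(\pi-\pi')^2\le1.$$
As $V_n\ge1$, this gives $\rho=0$.

*Large $\lambda$.* We have $\psi(0,\lambda)=\psi(1,\lambda)=0$. Every $\mathbf d$ loses at least $ab/(a+b)$ against one of the two constant vectors. Comparing these two vectors gives
$$\rho(\lambda)\ge\frac{\lambda ab}{a+b}+\log\int\min(z,1-z)\,d\nu,$$
which is positive for large $\lambda$. ∎

Robbins' example thus has a change of regime. Ignorance of $\bar\theta$ costs nothing in the exponent for small $\lambda$, and costs an exponential factor for large $\lambda$.

**8. Atoms.** When the likelihood ratio has an atom in $(0,\infty)$, the first regime disappears.

THEOREM 6. *Let $0<p_0<1$ and suppose that $m=\nu_1(\{C(p_0)\})>0$. Then $\rho(\lambda)>0$ for every $\lambda>0$. Moreover, no sequence of decision functions is $\kappa$-efficient at $p_0$ if*
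$$\frac1{1+4(ap_0m/L)^2}<\kappa\le1.\tag{8.1}$$

PROOF. Take $u$ and $N$ from Section 3, with $\pi=p_0$. Let $s_0,s_1$ agree with $t_{p_0}$ off the atom and decide 0 and 1, respectively, on it. Both minimize $f_u$ pointwise. Hence $r_j=u_1Z_1(s_j)$ satisfies $1-r_j=u_0Z_0(s_j)$, and
$$r_0-r_1=\lambda ap_0m/N.$$
Bound $\psi$ by the average of the two functions $\Lambda(s_j,\cdot,\lambda)$. For every $p$ this gives
$$\Gamma_u(p)+\psi(p,\lambda)\le\log\big[\sqrt{r_0r_1}+\sqrt{(1-r_0)(1-r_1)}\big]\le-\tfrac12(\lambda ap_0m/N)^2.\tag{8.2}$$

Since $f_u\ge q_{p_0,\lambda}$, every decision function has $\mathcal B(u)\ge1$. By (2.3), some $\boldsymbol\theta$ therefore satisfies
$$e^{n\Gamma_u(\bar\theta)}E_{\boldsymbol\theta}e^{\lambda nW}\ge1/(n+1).\tag{8.3}$$
Together with (8.2), this proves $\rho(\lambda)\ge\frac12(\lambda ap_0m/N)^2>0$.

Suppose now that (2.2) holds for some $\eta$. Fix a small $\lambda$, and pass to a subsequence along which the vectors in (8.3) have $\bar\theta\to p$. We have $u_0+u_1\le1$ and $W\le L$. So (8.3) gives $\mathrm{kl}(p,u_1/(u_0+u_1))\le\lambda L$. As $\lambda\to0$, the second argument tends to $p_0$. Hence $|p-p_0|\le\eta$ if $\lambda$ is small enough.

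Partition the range of $W$ finely and apply (2.2). It follows that $\limsup n^{-1}\log E_{\boldsymbol\theta}e^{\lambda nW}$ is at most the largest of
$$\lambda\phi(p),\qquad\sup_{0<\epsilon\le\eta}[\lambda(\phi(p)+\epsilon)-\kappa I(p,\epsilon)],\qquad\lambda L-\kappa I(p,\eta).$$
The first is at most $\psi(p,\lambda)$. The third is negative for small $\lambda$, since Hoeffding's lemma gives $I(p,\eta)\ge2\eta^2/L^2$. By (2.1), the second is at most $\kappa\psi(p,\lambda/\kappa)$.

Because $\partial_\lambda^2\Lambda\le L^2/4$, the derivative of $\Lambda/\lambda$ is at most $L^2/8$. Thus
$$\kappa\psi(p,\lambda/\kappa)\le\psi(p,\lambda)+(\kappa^{-1}-1)\lambda^2L^2/8.$$
Comparison with (8.2) and (8.3) yields $(\kappa^{-1}-1)L^2/8\ge\frac12(ap_0m/N)^2$. Since $N\to1$ as $\lambda\to0$, this contradicts (8.1). ∎

Theorem 6 applies to every pair of discrete distributions with a common support point. For such pairs, knowledge of the proportion is asymptotically worthless for the risk, by [1], but not for the exponent of the loss.

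The bound (8.1) is not claimed to be sharp. We have also not determined the best exponent for the probability of an excess when $\epsilon$ is large. Theorem 5 settles the corresponding question only for exponential moments.
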